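# Fixed-Size Hard and Sparse Attention Transformers Cannot Approximate a Two-Layer Softmax Language Model

Claude

*Autonomous unpublished manuscript*

## Abstract

Much of what is known about transformer language models (LMs) is proved for hard or sparse attention, which stand in for the softmax. We show that this substitution loses distributions. We give a softmax transformer LM with two layers, one head per layer, and unbounded positional encodings that no causal model of bounded size with piecewise-polynomial attention can approximate. On the first $T$ generated symbols, the total variation distance tends to $1$ and the KL divergence is at least $T^{1-o(1)}$. The bound covers average-hard, unique-hard, sparsemax, linear, and ReLU attention, freely combined with recurrent layers. The competing model may have any constant depth and width and arbitrary positional encodings, but no padding or chain of thought. It may use exact real arithmetic with semialgebraic position-wise maps, or logarithmic precision with arbitrary position-wise maps. The proof needs no complexity-theoretic assumption.

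## 1 Introduction

The attention heads of a deployed transformer usually normalize their scores with the softmax (Vaswani et al., 2017). Those of a transformer in a theorem often do not. They average over the highest-scoring positions, or use a sparse normalizer such as the sparsemax (Martins and Astudillo, 2016). Svete and Cotterell (2024), who argue that transformers should be studied as distributions over strings, prove that both substitutes represent every $n$-gram LM, and leave soft attention aside. How much such results tell us about the original architecture depends on the following question: *Can hard or sparse attention represent, at least approximately, the distributions that softmax attention represents?*

There are reasons to expect a positive answer. Average-hard and softmax attention recognize the same languages at fixed precision (Li and Cotterell, 2025) and with polynomial padding (Svete et al., 2026). The exponential function is also not an obstacle in itself, because a model can tabulate it in its positional encodings or evaluate it position-wise. A robust negative answer must therefore hold against arbitrary encodings, powerful position-wise maps, and every constant depth. It must also use a property that softmax attention lacks, which the usual circuit and communication bounds do not.

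We give such a negative answer. A two-layer softmax transformer can compute a moving average whose decay rate depends on the most recent symbols. We prove that every causal model of bounded size built from hard, sparse, or other piecewise-polynomial attention heads and recurrent layers fails to approximate the resulting LM (Theorem 3.1). Long samples from the two models can be told apart with probability tending to one. This holds under either of the two arithmetic regimes of §2.2, and even when the competing model is chosen anew for each length.

The proof compares how much a few predictions reveal about the context. For the softmax LM, *any* small set of suitable continuations determines a long stretch of earlier symbols, much as a few evaluations determine a polynomial. For the competing model, *some* set of the same size reveals far less. The argument depends on the numerical values of the probabilities, so it is available only when LMs are treated as distributions.

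## 2 Preliminaries

An autoregressive LM $q$ over an alphabet $\Sigma$ maps each string to real logits indexed by $\Sigma\cup\{\text{EOS}\}$. Their softmax is the next-symbol distribution. Inputs start with a BOS symbol at position $1$. Two LMs are **weakly equivalent** if they give every finite string the same probability, and an LM is **tight** if these probabilities sum to $1$.

To compare LMs on long texts, we write $q_T$ for the distribution of the first $T$ symbols when EOS is removed and the remaining probabilities are renormalized at every step. Logarithms are natural. We measure closeness by the total variation distance $\mathrm{TV}$ and the KL divergence. Both are controlled by the Bhattacharyya coefficient $\mathrm{BC}(P,Q)=\sum_y\sqrt{P(y)Q(y)}$:
$$1-\mathrm{BC}\le \mathrm{TV}\le\sqrt{1-\mathrm{BC}^2},\qquad \mathrm{KL}\ge-2\log \mathrm{BC}.\tag{1}$$

### 2.1 Attention without the Softmax

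A set is **semialgebraic** if it is a Boolean combination of polynomial inequalities with real coefficients. A map is semialgebraic if its graph is. ReLU networks, division, and layer normalization are examples. A map $\phi$ is **piecewise polynomial** if there are finitely many *defining polynomials* $\psi_i$ such that $\phi$ agrees with a polynomial map, called a *piece*, on each set where all their signs are constant.

A **weighted set** $X$ is a finite list of vectors $\mathbf x_j\in\mathbb R^D$ with weights $\omega_j>0$.

**Definition 2.1.** A **piecewise-polynomial head** consists of a piecewise-polynomial map $\phi\colon(\mathbb R^D)^3\to\mathbb R^D$ and a semialgebraic set $\Gamma\subseteq(\mathbb R^D)^3$. For a weighted set $X$, let
$$\Phi_X(\mathbf x,\tau)=\sum_j\omega_j\,\phi(\mathbf x,\tau,\mathbf x_j).$$
We call $\tau$ a **threshold** of $(\mathbf x,X)$ if $(\mathbf x,\tau,\Phi_X(\mathbf x,\tau))\in\Gamma$. We require that every $(\mathbf x,X)$ has at most one threshold. At position $t$, the head takes $\mathbf x=\mathbf x_t$ and $X=(\mathbf x_1,\dots,\mathbf x_t)$ with unit weights. A threshold $\tau$ must then exist, and the output is $\Phi_X(\mathbf x,\tau)$.

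The common substitutes for the softmax have this form. Queries, keys, and values can be stored in the representations, normalization can be done position-wise, and $\Gamma$ can force unused coordinates of $\tau$ to vanish. Let $\mathbf v$ be the value of the attended position. Let $f$ be any piecewise-polynomial score, such as the dot product or the non-linear scores of Svete and Cotterell (2024).

- **Average-hard attention.** Take $\phi=(\mathbb 1\{f>\tau\},\mathbb 1\{f=\tau\},\mathbb 1\{f=\tau\}\mathbf v)$. Require the first sum to be zero and the second to be positive.
- **Sparse attention.** Take $\phi=\max(f-\tau,0)^k\,(1,\mathbf v)$ for an integer $k\ge1$, and require the first sum to be $1$. This is sparsemax for $k=1$ and, after rescaling $f$, $(1+1/k)$-entmax in general (Peters et al., 2019).
- **Selection of the $k$-th best position.** Order the pairs (score, position) lexicographically. Require total weight less than $k$ above $\tau$ and at least $k$ at or above it, and sum the values at $\tau$. The case $k=1$ is unique-hard attention.
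- **Linear, polynomial, and ReLU attention.** Require $\tau=0$.

A sliding window multiplies $\phi$ by an indicator of positions, so it is covered too.

### 2.2 Piecewise-Polynomial Language Models

We also allow **recurrent heads**, which output $\mathbf h_t=R(\mathbf h_{t-1},\mathbf x_t)\in\mathbb R^D$ from a fixed initial state.

**Definition 2.2.** A **piecewise-polynomial LM** starts from $\mathbf x_t^0=\mathbf e(y_t,t)\in\mathbb R^D$, an arbitrary function of the symbol and its position. For $\ell=1,\dots,L$ it computes
$$\mathbf x_t^\ell=M_\ell\big(\mathbf x_t^{\ell-1},\mathbf a_t^{\ell,1},\dots,\mathbf a_t^{\ell,H}\big),$$
where the $\mathbf a_t^{\ell,h}$ are outputs of piecewise-polynomial or recurrent heads applied to layer $\ell-1$. The logits are a linear function of $\mathbf x_t^L$.

The LM has **size $S$ for length $T$** if $L,H,D\le S$, every $\phi$ and $\Gamma$ is described by at most $S$ polynomials of degree at most $S$, and one of the following holds.

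1. **Exact regime.** The graph of every $M_\ell$ and $R$ is described by at most $S$ polynomials of degree at most $S$.
2. **Log-precision regime.** The maps $M_\ell$ and $R$ are arbitrary. On positions $t\le T$, the entries of all $\mathbf x_t^\ell$ and $\mathbf h_t$ are multiples of $2^{-B}$ of magnitude at most $2^B$, where $B=\lceil S\log T\rceil$.

The exact regime contains the architectures used in all the constructions of Svete and Cotterell (2024). In the log-precision regime, $M_\ell$ can evaluate exponentials. That regime therefore also contains softmax attention over a window of constant length or over a constant number of top-scoring positions.

## 3 A Softmax Transformer LM

Let $\Sigma=\{\mathtt a,\mathtt b,\#\}\times\{0,1\}$. We call the two components of a symbol its **letter** and its **response**. Let $\beta_j$ and $\eta_j$ indicate whether the letter at position $j$ is $\mathtt b$ and $\#$, respectively. Both are $0$ at BOS.

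Our LM $p$ represents position $t$ by $(\beta_t,\eta_t,1,t,\log t,0,0)\in\mathbb R^7$. It has two causal dot-product softmax layers, with one head each, residual connections, and no feed-forward sublayers. The first layer has query $1$, key $2j+\beta_j$, and value $\eta_j$. It writes $\lambda_t$ to the sixth coordinate. The second has query $\lambda_t$, key $j$, and value $\beta_j$. It writes $F_t$ to the seventh. In terms of the **distance** $i=t-j\in\{0,\dots,t-1\}$,
$$\lambda_t=\frac{\sum_i e^{-2i}\,\eta_{t-i}}{\sum_i e^{-2i+\beta_{t-i}}},\qquad F_t=\frac{\sum_i e^{-\lambda_t i}\,\beta_{t-i}}{\sum_i e^{-\lambda_t i}}.\tag{2}$$
The logit of the symbol $(u,o)$ is $oF_t$, and the logit of EOS is $-\log t$.

The first layer thus applies a linear position bias, as in ALiBi (Press et al., 2022), and chooses the slope of the bias in the second. Under $p_T$, the letters are independent and uniform, and the next response has log-odds $F_t\in[0,1]$. Every symbol has conditional probability at least $1/12$. The encoding $\log t$ serves only the EOS logit and does not affect $p_T$.

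**Theorem 3.1.** *For every $S$ there is a $T_0$ such that the following holds for all $T\ge T_0$. If $q$ is an $L$-layer piecewise-polynomial LM of size $S$ for length $T$, in either regime, then*
$$\mathrm{TV}(p_T,q_T)\ge1-e^{-\Delta},\qquad \min\{\mathrm{KL}(p_T\|q_T),\mathrm{KL}(q_T\|p_T)\}\ge\Delta,$$
*where $\Delta=T\exp\big(-(\log T)^{1-c}\big)=T^{1-o(1)}$ and $c=2^{-L-6}$.*

*Proof intuition.* Whatever has been generated so far, §4 implies that with probability $T^{-o(1)}$, the model $q$ makes an error of size $T^{-o(1)}$ within the next $O(\log^2T)$ symbols. There are $T^{1-o(1)}$ disjoint stretches of this length, and their evidence accumulates. The full proof is in Appendix B.3.

The theorem also gives a separation over finite strings that does not refer to a length.

**Corollary 3.2.** *The LM $p$ is tight. If a single LM $q$ is piecewise polynomial of some fixed size $S$ for all sufficiently large lengths, then $\mathrm{KL}(p\|q)=\infty$. In particular, no hard or sparse attention transformer LM of this kind is weakly equivalent to $p$.*

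The softmax LM does not owe its advantage to exact arithmetic. Since $|\partial F_t/\partial\lambda_t|\le T$, rounding $\lambda_t$ and $F_t$ to accuracy $T^{-3}$ changes each logit on $\Sigma$ by $O(T^{-2})$. This moves $p_T$ by $O(1/T)$ in total variation. The distance from $q_T$ to this log-precision softmax LM therefore also tends to $1$.

## 4 How Much Do a Few Predictions Reveal?

From now on $T$ is large, and asymptotic notation depends only on $S$. Set
$$\gamma=2^{-L-4},\qquad \sigma=\lfloor(\log T)^\gamma\rfloor,\qquad r=\sigma^{2^L-1},\qquad \Lambda=(\log T)^{1-\gamma/2},\qquad \delta=e^{-\Lambda}.$$
Let $s$ be the largest integer with $e^{-2s}\ge16(\log r)/r$. Put $\varepsilon=e^{-2s}/8$ and $m=\lfloor\Lambda/(64\varepsilon)\rfloor$. Then $0\le s<r$ and $2\log r\le\varepsilon r\le15\log r$, so $m=\Theta(r\Lambda/\log r)$. Consequently,
$$r\le(\log T)^{1/16},\qquad r^2=o(\Lambda),\qquad \Lambda=o(m),\qquad m\le\log^2T,\qquad \frac r\sigma\log T=o(m).\tag{3}$$

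We study inputs $\boldsymbol{wdz}$ of length less than $T$, with distances measured from the last symbol.

- The **prefix** $\boldsymbol w$ is arbitrary and fixed. We regard the BOS position as belonging to it.
- The **segment** $\boldsymbol d$ occupies distances $[r,2m)$. Its **payload** is the vector of $m$ bits $\beta$ at distances $[m,2m)$. Its **buffer** is the string of letters at distances $[r,m)$.
- The **probe** $\boldsymbol z$ occupies distances $[0,r)$. Its responses are $0$. Its letter at distance $s$ is $\#$, and each other letter is $\mathtt a$ or $\mathtt b$.

Write $F(\boldsymbol y)$ for the value of $F_t$ at the end of $\boldsymbol y$. Write $G(\boldsymbol y)$ for the corresponding quantity under $q$, namely the logit of $(\mathtt a,1)$ minus that of $(\mathtt a,0)$.

**Proposition 4.1.** *Let $\boldsymbol d,\boldsymbol d'$ have the same buffer and different payloads. Every set of $r$ probes contains a probe $\boldsymbol z$ with $|F(\boldsymbol{wdz})-F(\boldsymbol{wd'z})|>3\delta$.*

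*Proof intuition.* Up to scaling and a negligible error, the difference is a polynomial with coefficients in $\{-1,0,1\}$, evaluated at $e^{-\lambda}$. Different probes give different evaluation points, and such a polynomial cannot nearly vanish at $r$ of them. See Appendix B.1.

Let $\widehat G=\lfloor\min(\max(G,-1),2)/\delta\rfloor$ be a discretization of $G$.

**Proposition 4.2.** *Let $q$ be as in Theorem 3.1, and fix $\boldsymbol w$. One can assign a set $Z_{\boldsymbol d}$ of $r$ probes to each segment $\boldsymbol d$ so that the record*
$$\Big(Z_{\boldsymbol d},\ \big(\widehat G(\boldsymbol{wdz})\big)_{\boldsymbol z\in Z_{\boldsymbol d}}\Big)$$
*takes at most $T^{O(r/\sigma)}=e^{o(m)}$ values as $\boldsymbol d$ varies.*

*Proof intuition.* A piecewise-polynomial head can attend to a block of positions in only polynomially many combinatorially different ways. For each way, a constant number of weighted positions can stand in for the block. We cut the input into blocks whose lengths grow rapidly with distance. The pigeonhole principle then finds $r$ probes that need only $O(r/\sigma)$ such summaries between them. Each summary contributes $O(\log T)$ bits to the record, even when its entries are real numbers. See Appendix B.2.

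## 5 Discussion and Related Work

**Hard and soft attention.** Earlier simulations mostly go in the direction opposite to our question. Yang et al. (2024) simulate hard attention by soft attention, using temperature scaling or unbounded encodings. Svete et al. (2026) give an exact simulation for log-precision families and show that the two types coincide under polynomial padding. Padding supplies many positions that can do work after the input is complete. Our proof uses the absence of such positions. Unique-hard attention has long been known to be limited (Hahn, 2020; Hao et al., 2022), but those arguments do not extend to average-hard attention (Merrill et al., 2022).

**Other replacements for the softmax.** Recurrent models are separated from transformers by copying (Jelassi et al., 2024), and linear attention from softmax attention by a denoising problem (Gabet et al., 2026). Theorem 3.1 uses one distribution against all the mechanisms of §2 and their combinations. These include models that can retrieve any symbol of their context.

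**Lower bounds for deep decoders.** The closest technique is that of Chen et al. (2024), who give, for each depth, a composition task that is hard for decoders of that depth. We borrow their idea of exploiting causality through blocks of rapidly growing length. Their communication model includes softmax attention, so it cannot give our separation. The same is true of the bounds for real-valued softmax transformers of Dooley et al. (2026). The additional fact we use is that a block offers a *short list* of possible summaries.

Finding many queries that share few memory cells, and applying this to polynomial evaluation, comes from data structure lower bounds (Miltersen, 1995; Siegel, 2004; Larsen, 2012). Counting sign patterns layer by layer follows Bartlett et al. (1998). Bounding the zeros of polynomials with restricted coefficients is classical (e.g., Borwein et al., 1999).

**Probabilistic representational capacity.** Yang et al. (2025) characterize the distributions of several restricted transformer variants and point out the shortage of inexpressibility techniques for real-weighted autoregressive models. Proposition 4.2 is such a technique. Our first layer also has an antecedent in the single-head construction of Svete and Cotterell (2024), which stores recent symbols in the digits of a number. Here that number becomes an evaluation point.

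## 6 Conclusion

At bounded size, and in both arithmetic regimes considered here, hard and sparse attention cannot approximate every softmax transformer LM on long texts. Arbitrary positional encodings, additional layers, and recurrent components do not close the gap. Limitations proved for these substitutes therefore need a separate argument before they can be attributed to softmax LMs.

## Limitations

The result is asymptotic. The threshold $T_0$ is very large, and we make no claim about practical context lengths or about models whose size grows with $T$. The per-symbol errors we exhibit have size $T^{-o(1)}$ rather than constant size, so we obtain no separation for Boolean recognition.

The softmax LM uses the unbounded encoding $t$. It also has infinite expected length, which Corollary 3.2 requires: an LM of finite expected length has finite KL divergence to a full-support unigram LM.

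We do not cover padding, chain of thought, or rounding between the individual additions inside an attention sum. We also do not determine whether sparse attention is stronger than hard attention in this setting.

## Ethics Statement

This work is mathematical and involves no data or human participants.

## References

- P. Bartlett, V. Maiorov, and R. Meir. 1998. Almost linear VC-dimension bounds for piecewise polynomial networks. *Neural Computation*.
- P. Borwein, T. Erdélyi, and G. Kós. 1999. Littlewood-type problems on $[0,1]$. *Proc. London Math. Soc.*
- L. Chen, B. Peng, and H. Wu. 2024. Theoretical limitations of multi-layer Transformer. arXiv:2412.02975.
- G. Dooley, A. Yang, Y. J. Zhu, D. Chiang, P. Cholak, and A. Pillay. 2026. VC dimension and expressivity of real-valued transformers. arXiv:2609.31999.
- S. Gabet, E. Boursier, and C. Boyer. 2026. Softmax attention on Gaussian mixtures: Linear when it can, selective when it must. arXiv:2610.11798.
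- M. Hahn. 2020. Theoretical limitations of self-attention in neural sequence models. *TACL*.
- Y. Hao, D. Angluin, and R. Frank. 2022. Formal language recognition by hard attention transformers: Perspectives from circuit complexity. *TACL*.
- S. Jelassi, D. Brandfonbrener, S. Kakade, and E. Malach. 2024. Repeat after me: Transformers are better than state space models at copying. *ICML*.
- K. G. Larsen. 2012. Higher cell probe lower bounds for evaluating polynomials. *FOCS*.
- J. Li and R. Cotterell. 2025. Characterizing the expressivity of fixed-precision transformer language models. *NeurIPS*.
- A. Martins and R. Astudillo. 2016. From softmax to sparsemax. *ICML*.
- W. Merrill, A. Sabharwal, and N. A. Smith. 2022. Saturated transformers are constant-depth threshold circuits. *TACL*.
- P. B. Miltersen. 1995. On the cell probe complexity of polynomial evaluation. *Theoretical Computer Science*.
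- B. Peters, V. Niculae, and A. Martins. 2019. Sparse sequence-to-sequence models. *ACL*.
- R. Pollack and M.-F. Roy. 1993. On the number of cells defined by a set of polynomials. *C. R. Acad. Sci. Paris*.
- O. Press, N. A. Smith, and M. Lewis. 2022. Train short, test long. *ICLR*.
- J. Renegar. 1992. On the computational complexity and geometry of the first-order theory of the reals, Parts I–III. *J. Symbolic Computation*.
- A. Siegel. 2004. On universal classes of extremely random constant-time hash functions. *SIAM J. Computing*.
- A. Svete and R. Cotterell. 2024. Transformers can represent $n$-gram language models. arXiv:2404.14994.
- A. Svete, W. Merrill, R. Cotterell, and A. Sabharwal. 2026. Revisiting padded transformer expressivity: Which architectural choices matter and which don't. arXiv:2605.30523.
- A. Vaswani et al. 2017. Attention is all you need. *NeurIPS*.
- H. E. Warren. 1968. Lower bounds for approximation by nonlinear manifolds. *Trans. Amer. Math. Soc.*
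- A. Yang, L. Strobl, D. Chiang, and D. Angluin. 2024. Simulating hard attention using soft attention. arXiv:2412.09925.
- A. Yang, A. Svete, J. Li, A. W. Lin, J. Rawski, R. Cotterell, and D. Chiang. 2025. Probability distributions computed by autoregressive transformers. arXiv:2510.27118.

## A Modeling Assumptions and Tools

| | Softmax LM $p$ | Exact regime | Log-precision regime |
|---|---|---|---|
| Layers, heads, width | $2,1,7$ | any constants | any constants |
| Heads (all causal) | dot-product softmax | piecewise polynomial or recurrent | piecewise polynomial or recurrent |
| Positional encodings | $1,t,\log t$ | arbitrary reals | arbitrary, $O(\log T)$ bits |
| Position-wise maps | linear | semialgebraic | arbitrary |

The proofs use four standard facts.

**(F1) Jensen's inequality for zeros.** If a polynomial $g$ has distinct zeros $\rho_1,\dots,\rho_r$ in the disc $|\zeta|<\varrho$, then $|g(0)|\le\max_{|\zeta|=\varrho}|g(\zeta)|\prod_i(|\rho_i|/\varrho)$.

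**(F2) Carathéodory's theorem for cones.** A finite sum of vectors is a combination, with positive coefficients, of a linearly independent subset of them.

**(F3) Sign patterns** (Warren, 1968; Pollack and Roy, 1993). Any $N\ge1$ real polynomials of degree at most $d\ge1$ in $P$ variables realize at most $(22dN)^P$ sign vectors in $\{-,0,+\}^N$.

**(F4) Quantifier elimination** (Renegar, 1992). Consider an existential formula with $n$ variables in total and $N$ real polynomials of degree at most $d\ge2$. It is equivalent to a quantifier-free formula in which the number of polynomials and their degrees are at most $(Nd)^{O(n^2)}$.

## B Proofs

### B.1 The Softmax LM: Any $r$ Probes Determine the Payload

We first show that distinct probes give separated decay rates. We then show that a polynomial with small integer coefficients cannot be tiny at all the corresponding points.

**Lemma B.1.** *Fix $\boldsymbol w$ and $\boldsymbol d$. Let $\lambda_{\boldsymbol z}$ be the value of $\lambda_t$ at the end of $\boldsymbol{wdz}$, and let $\rho_{\boldsymbol z}=e^{-\lambda_{\boldsymbol z}}$. Then $\lambda_{\boldsymbol z}\in[2\varepsilon,16\varepsilon]$, and distinct probes satisfy $|\rho_{\boldsymbol z}-\rho_{\boldsymbol z'}|\ge e^{-3r}$.*

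*Proof.* The numerator of $\lambda_{\boldsymbol z}$ in (2) does not depend on the probe. It equals $e^{-2s}$ plus at most $\sum_{i\ge r}e^{-2i}\le e^{-2s}$, so it lies in $[8\varepsilon,16\varepsilon]$. The denominator lies in $[1,e/(1-e^{-2})]\subset[1,4]$. This proves the first claim.

Let $i<r$ be the smallest distance at which two probes differ. Their denominators differ by at least
$$(e-1)\Big(e^{-2i}-\sum_{i'>i}e^{-2i'}\Big)\ge e^{-2r}.$$
Hence $|\lambda_{\boldsymbol z}-\lambda_{\boldsymbol z'}|\ge\varepsilon e^{-2r}/2$. Both rates are at most $1$, so $|\rho_{\boldsymbol z}-\rho_{\boldsymbol z'}|\ge\varepsilon e^{-2r}/(2e)\ge e^{-3r}$. ∎

**Lemma B.2.** *Let $f$ be a polynomial with coefficients in $\{-1,0,1\}$ and $f(0)\ne0$. Let $\rho_1,\dots,\rho_r\in[0,e^{-2\varepsilon}]$ be pairwise at least $e^{-3r}$ apart. Then $\max_i|f(\rho_i)|\ge e^{-4r^2}$.*

*Proof.* Suppose not. Let $I$ be the polynomial of degree less than $r$ that agrees with $f$ at the $\rho_i$. Lagrange's formula gives
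$$|I(\zeta)|\le re^{-4r^2}(2e^{3r})^{r-1}\le\tfrac12\qquad\text{for }|\zeta|\le1.$$
Thus $g=f-I$ vanishes at every $\rho_i$ and has $|g(0)|\ge\frac12$. On the circle $|\zeta|=e^{-\varepsilon}$,
$$|g(\zeta)|\le(1-e^{-\varepsilon})^{-1}+\tfrac12\le2/\varepsilon+\tfrac12\le r.$$
By (F1), $|g(0)|\le re^{-\varepsilon r}\le1/r$, a contradiction. ∎

*Proof of Proposition 4.1.* Let $A(\lambda)$ and $A'(\lambda)$ be the second ratio in (2) on $\boldsymbol{wdz}$ and $\boldsymbol{wd'z}$, with the decay rate treated as a free variable. Let $\lambda_{\boldsymbol z}$ and $\lambda'_{\boldsymbol z}$ be the actual rates. We must bound $|A(\lambda_{\boldsymbol z})-A'(\lambda'_{\boldsymbol z})|$ from below for some probe.

The letters of the two strings agree at distances below $m$, so $|\lambda_{\boldsymbol z}-\lambda'_{\boldsymbol z}|=O(e^{-2m})$. The derivative of $A'$ is minus the covariance of the distance with a $\{0,1\}$-valued variable under a truncated geometric distribution. Its magnitude is at most the mean distance, which is at most $1/(e^\lambda-1)\le1/\lambda$. By Lemma B.1 and (3),
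$$|A'(\lambda'_{\boldsymbol z})-A'(\lambda_{\boldsymbol z})|=O(e^{-2m}/\varepsilon)=o(\delta).$$

Let $i^*<2m$ be the smallest distance at which the payloads differ. Then
$$A(\lambda_{\boldsymbol z})-A'(\lambda_{\boldsymbol z})=\frac{\rho_{\boldsymbol z}^{\,i^*}f(\rho_{\boldsymbol z})}{\sum_i\rho_{\boldsymbol z}^{\,i}},$$
where $f$ is as in Lemma B.2 and does not depend on $\boldsymbol z$. The denominator is at most $(1-e^{-2\varepsilon})^{-1}\le1/\varepsilon$. Also $\rho_{\boldsymbol z}^{\,i^*}\ge e^{-32\varepsilon m}\ge\sqrt\delta$.

By Lemmas B.1 and B.2, one of the $r$ probes therefore has
$$|F(\boldsymbol{wdz})-F(\boldsymbol{wd'z})|\ge\varepsilon\sqrt\delta\,e^{-4r^2}-o(\delta).$$
This exceeds $3\delta$ because $r^2=o(\Lambda)$. ∎

### B.2 Piecewise-Polynomial LMs: Some $r$ Probes Reveal Little

The proof has four steps. Lemma B.3 summarizes a block of positions. Lemma B.4 recomputes a prediction from summaries. Lemma B.5 chooses probes that share their summaries. We then count the records.

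#### Summaries

Fix a piecewise-polynomial head with defining polynomials $\psi_i$, and a nonempty list $X=(\mathbf x_j)$ with unit weights. The **profile** of $(\mathbf x,\tau)$ on $X$ is the list of signs of $\psi_i(\mathbf x,\tau,\mathbf x_j)$ over all $i$ and $j$.

**Lemma B.3.** *There are at most $(2|X|)^{O(1)}$ profiles on $X$. For each profile $\pi$ there is a weighted set $X_\pi$ of $O(1)$ points, its **summary**, such that*
$$\Phi_{X_\pi}(\mathbf x,\tau)=\Phi_X(\mathbf x,\tau)\quad\text{whenever }(\mathbf x,\tau)\text{ has profile }\pi\text{ on }X.$$
*In the log-precision regime, all summaries of all lists of at most $T$ representations belong to one collection of $T^{O(1)}$ weighted sets.*

*Proof.* The first claim is (F3) for $O(|X|)$ polynomials in $2D$ variables.

A profile determines which piece of $\phi$ applies to each $\mathbf x_j$. Substituting $\mathbf x_j$ into that piece gives a polynomial map $P_j(\mathbf x,\tau)$. These maps lie in a vector space of dimension $O(1)$. By (F2),
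$$\sum_jP_j=\sum_{j\in J}\omega_jP_j$$
with $\omega_j>0$ and $(P_j)_{j\in J}$ linearly independent. Fix one such choice and put $X_\pi=(\mathbf x_j,\omega_j)_{j\in J}$. Whenever the profile is $\pi$, we have $\phi(\mathbf x,\tau,\mathbf x_j)=P_j(\mathbf x,\tau)$ for all $j$. The identity follows.

By linear independence, the weights are determined by the chosen points, their pieces, and $\sum_jP_j$. This sum is in turn determined by $O(1)$ numbers: for each piece and each monomial of degree at most $S$, the sum of that monomial over the points assigned to the piece. In the log-precision regime, each of these numbers and each chosen point has $O(\log T)$ bits. ∎

#### Recomputing a prediction

Let $n_k=\sigma^{2^k-1}$ for $0\le k\le L$. Then
$$n_0=1,\qquad n_k=\sigma n_{k-1}^2,\qquad n_L=r.$$
**Block** $1$ consists of distances $[0,n_1)$. For $2\le k\le L$, block $k$ consists of distances $[n_{k-1},n_k)$. Block $L+1$ is the segment. By causality, the representations and recurrent states in block $k$ depend only on $\boldsymbol w$ and on the symbols in blocks $k,\dots,L+1$.

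For $0\le i<L$, a **call of rank $i$** is an evaluation of a head of layer $L-i$ at a position of distance less than $n_i$, in the run on $\boldsymbol{wdz}$. Each call *uses* certain summaries.

- A call of a piecewise-polynomial head, with input $\mathbf x$ and threshold $\tau$, uses one summary from each block $k\ge i+2$. It is the summary of that block's layer-$(L-i-1)$ representations for the profile of $(\mathbf x,\tau)$.
- A call of a recurrent head uses the head's state at the last position of block $i+2$, that is, at distance $n_{i+1}$. We also call this state a summary of that block.

Once the symbols in blocks $k,\dots,L+1$ are fixed, a summary of block $k$ is specified by an **address**: its layer, its head, and its profile if it has one. Every block has at most $2m$ positions. By Lemma B.3 and (3), it has at most $(\log T)^{O(1)}$ addresses.

**Lemma B.4.** *The value $G(\boldsymbol{wdz})$ is determined by $\boldsymbol w$, $\boldsymbol z$, and the summaries used by each call.*

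*Proof.* For $\ell=0,\dots,L$ we recover the layer-$\ell$ representations at distances below $n_{L-\ell}$. For $\ell=0$ they are given by the probe and its positions.

For the inductive step, consider a call of rank $i=L-\ell$. The layer-$(\ell-1)$ representations at distances below $n_{i+1}$ are already known. A recurrent head can be run forward over them from its supplied state.

A piecewise-polynomial head sees the prefix, all of blocks $i+2,\dots,L+1$, and some of the known positions. Replace each of these blocks by its supplied summary. Since $\Phi$ is additive over lists, Lemma B.3 shows that its value at the true pair $(\mathbf x,\tau)$ is unchanged. The true $\tau$ is therefore a threshold for the modified weighted set, and it is the only one by Definition 2.1. Hence the modified set determines the head's output.

Applying $M_\ell$ completes the step. At $\ell=L$ we obtain the representation at distance $0$, and thus $G$. ∎

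#### Sharing summaries

**Lemma B.5.** *For every $\boldsymbol w$ and $\boldsymbol d$, there is a set of $r$ probes whose calls together use at most $HL^2r/\sigma$ distinct summaries.*

*Proof.* We prove the following by induction on $k=0,\dots,L$.

> For every admissible content of blocks $k+1,\dots,L$, there are $n_k$ probes with that content whose calls use at most $kHLn_k/\sigma$ distinct summaries of blocks $2,\dots,k+1$.

The case $k=L$ is the lemma. For $k=0$, take the single probe with the given content.

Let $k\ge1$, and fix blocks $k+1,\dots,L$. Only one letter of a probe is prescribed, so block $k$ has at least
$$2^{n_k-n_{k-1}-1}=2^{(1-o(1))n_k}$$
admissible contents $\boldsymbol u$. For each one, the induction hypothesis provides a set $Z_{\boldsymbol u}$ of $n_{k-1}$ probes.

Only calls of rank at most $k-1$ use summaries of block $k+1$. Each probe has at most $HLn_{k-1}$ such calls. Hence $Z_{\boldsymbol u}$ uses at most $HLn_{k-1}^2=HLn_k/\sigma$ addresses in block $k+1$.

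The summaries at these addresses do not depend on $\boldsymbol u$. Since $\log\log T=o(\sigma)$, the number of possible address sets is at most
$$(\log T)^{O(n_k/\sigma)}=2^{o(n_k)}.$$
By the pigeonhole principle, we can choose $\sigma n_{k-1}\le n_k$ distinct contents $\boldsymbol u$ with the same address set.

The union of their sets $Z_{\boldsymbol u}$ has $\sigma n_{k-1}^2=n_k$ probes. It uses at most $HLn_k/\sigma$ summaries of block $k+1$. From blocks $2,\dots,k$ it uses at most
$$\sigma n_{k-1}\cdot(k-1)HLn_{k-1}/\sigma=(k-1)HLn_k/\sigma$$
summaries. Adding the two bounds completes the induction. ∎

#### Counting records

*Proof of Proposition 4.2.* Choose $Z_{\boldsymbol d}$ by Lemma B.5, and list its $O(r/\sigma)$ summaries. The **layout** of $\boldsymbol d$ consists of the set $Z_{\boldsymbol d}$, the length of each listed summary, and the entry of the list that each call uses for each block. There are $O(r^2)$ calls in total, so the number of layouts is $\exp(O(r^2\log r))\le T$.

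Fix a layout. The listed summaries form a vector $\theta\in\mathbb R^P$, where we may take $1\le P=O(r/\sigma)$. By Lemma B.4, $\theta$ determines the record. Let $\Theta$ be the set of vectors that arise from segments with this layout. It suffices to show that $\Theta$ yields $T^{O(r/\sigma)}$ records.

*Log-precision regime.* Each summary has $T^{O(1)}$ possible values. For piecewise-polynomial heads this is Lemma B.3, and for recurrent states it holds by definition. Hence $|\Theta|\le T^{O(r/\sigma)}$.

*Exact regime.* The prefix is long, so we first control how it enters the computation. For a call of a piecewise-polynomial head, let $X$ be the list of prefix representations that it sees. This list does not depend on $\boldsymbol d$. The call's **prefix profile** is the profile of its true pair $(\mathbf x,\tau)$ on $X$. By the proof of Lemma B.4, this profile is a function of $\theta\in\Theta$.

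We claim that the tuple of prefix profiles of all calls in layers up to $\ell$ takes $T^{O(P)}$ values on $\Theta$. This is trivial for $\ell=0$. For the inductive step, fix the tuple for layers below $\ell$, and consider only the $\theta\in\Theta$ that realize it.

In each call of a piecewise-polynomial head in a lower layer, replace the prefix by the summary for its fixed prefix profile. That summary has $O(1)$ points and does not depend on $\theta$. As in Lemma B.4, the threshold and output are unchanged. Each of the $O(r^2)$ calls now involves $O(r)$ summands or recurrence steps.

Introduce variables for these summands and steps, for the thresholds, and for the recovered representations. Their true values form the unique solution of a Boolean system $\Psi$ with parameter $\theta$. The system has $O(r^3)$ variables and $O(r^3)$ polynomials of bounded degree.

Now take a call of a piecewise-polynomial head in layer $\ell$, and one of the $T^{O(1)}$ candidate profiles $\pi$ on its prefix list $X$. Extend $\Psi$ by the threshold condition for this call, with $X_\pi$ in place of $X$. The extended system $\Psi_\pi$ has at most one solution. Call $\pi$ *consistent* if a solution exists and its pair $(\mathbf x,\tau)$ has profile $\pi$ on $X$.

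The true prefix profile is consistent. Conversely, suppose that $\pi$ is consistent. Then $\Phi_{X_\pi}(\mathbf x,\tau)=\Phi_X(\mathbf x,\tau)$, so $\tau$ remains a threshold when $X$ is restored. By uniqueness it is the true threshold, and $\pi$ is the true prefix profile.

All prefix profiles in layer $\ell$ are therefore determined by the truth values of the statements
$$\text{“}\Psi_\pi\text{ has a solution at which }\psi_i(\mathbf x,\tau,\mathbf x_j)\text{ has sign }\kappa\text{”}.\tag{4}$$
Here we range over calls, candidates $\pi$, defining polynomials $\psi_i$, prefix positions $j$, and signs $\kappa$. There are $T^{O(1)}$ such statements. By (F4), each is equivalent to a quantifier-free condition on $\theta$ in which the number of polynomials and their degrees are at most
$$\exp(O(r^6\log r))\le T,$$
where the inequality uses $r\le(\log T)^{1/16}$. By (F3), the statements have $T^{O(P)}$ joint truth assignments. Multiplying by the number of tuples for the lower layers proves the claim, since $L$ is bounded.

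Finally, fix the prefix profiles in all $L$ layers. The same construction gives a system of the same order of size that determines every $G(\boldsymbol{wdz})$ with $\boldsymbol z\in Z_{\boldsymbol d}$. The record is determined by the $O(r/\delta)\le T$ statements $G(\boldsymbol{wdz})\ge k\delta$, for integers $|k|\le3/\delta$. Applying (F4) and (F3) once more gives $T^{O(P)}$ possibilities. In total, $\Theta$ yields $T^{O(P)}=T^{O(r/\sigma)}$ records.

In both regimes, (3) gives $T^{O(r/\sigma)}=e^{o(m)}$. ∎

### B.3 From Local Errors to Distributions

**Lemma B.6.** *Let $|\boldsymbol w|+2m+1\le T$. Let $P$ and $Q$ be the distributions of the next $2m+1$ symbols after $\boldsymbol w$ under $p_T$ and $q_T$. Then $\mathrm{TV}(P,Q)\ge\delta^2$.*

*Proof.* Call a segment $\boldsymbol d$ *accurate* if $|G(\boldsymbol{wdz})-F(\boldsymbol{wdz})|\le\delta$ for every probe $\boldsymbol z$. For such a segment, all these values of $G$ lie in $[-1,2]$.

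Suppose that two accurate segments have the same buffer and the same record. On each of their $r$ common probes, their values of $G$ differ by less than $\delta$, so their values of $F$ differ by at most $3\delta$. By Proposition 4.1, they have the same payload. Proposition 4.2 thus shows that, for each buffer, at most $e^{o(m)}$ payloads occur in accurate segments.

Under $P$, the payload is independent of the buffer, and each payload has probability at most $(2/3)^m$. The segment is therefore accurate with probability at most $e^{o(m)}(2/3)^m\le\frac12$.

Every inaccurate segment has a probe on which $|G-F|>\delta$, and that probe follows it with probability at least $12^{-r}$. Call a string $\boldsymbol v\in\Sigma^{2m}$ *bad* if $|G(\boldsymbol{wv})-F(\boldsymbol{wv})|>\delta$. We have shown that the bad strings have total probability at least $12^{-r}/2$ under $P$.

After a bad string, the two next-symbol distributions are at least $\delta/50$ apart in $\ell_1$. Indeed, $P$ gives both $(\mathtt a,0)$ and $(\mathtt a,1)$ probability at least $1/12$. Changing each by at most $\delta/50$ changes the logarithm of their ratio by less than $\delta$.

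Finally, the triangle inequality gives
$$\sum_{\boldsymbol v\in\Sigma^{2m}}P(\boldsymbol v)\,\big\|P(\cdot\mid\boldsymbol v)-Q(\cdot\mid\boldsymbol v)\big\|_1\le2\|P-Q\|_1=4\,\mathrm{TV}(P,Q).$$
Hence $\mathrm{TV}(P,Q)\ge12^{-r}\delta/400$, which is at least $\delta^2$ by (3). ∎

*Proof of Theorem 3.1.* By Lemma B.6 and (1), $\mathrm{BC}(P,Q)\le e^{-\delta^4/2}$ after every prefix $\boldsymbol w$ with $|\boldsymbol w|+2m+1\le T$. Cut the $T$ symbols into stretches of length $2m+1$, and sum over the stretches from the last to the first. Each complete stretch contributes a factor of at most $e^{-\delta^4/2}$, and the remainder a factor of at most $1$. Thus
$$\mathrm{BC}(p_T,q_T)\le\exp\Big(-\frac{\delta^4}{2}\Big\lfloor\frac T{2m+1}\Big\rfloor\Big)\le\exp(-T\delta^5).$$
For large $T$, we have $5\Lambda\le(\log T)^{1-\gamma/4}$. Since $\gamma/4=c$, it follows that $T\delta^5\ge\Delta$. The claims now follow from (1) and the symmetry of $\mathrm{BC}$. All requirements on $T$ depended only on $S$. ∎

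*Proof of Corollary 3.2.* At position $t$, the probability of EOS under $p$ is
$$\frac{1}{1+3t(1+e^{F_t})}\in\Big[\frac1{13t},\frac1{6t+1}\Big].$$
The lower bounds have a divergent sum, so generation stops almost surely and $p$ is tight. By the upper bounds, along any string the product of the first $T$ probabilities of not stopping is at least
$$\prod_{t\le T}\Big(1+\frac1{6t}\Big)^{-1}\ge(eT)^{-1/6}.$$

Regard both LMs as probability measures on finite and infinite strings. By data processing, $\mathrm{KL}(p\|q)$ is at least the divergence between their first $T$ generation steps. Expand this divergence by the chain rule. At each step, discard the nonnegative contribution of the decision to stop. What remains is the divergence between the renormalized distributions on $\Sigma$, weighted by the probability under $p$ of generating the current string and not stopping. That weight is at least $(eT)^{-1/6}$ times the string's weight in the chain rule for $\mathrm{KL}(p_T\|q_T)$. For all large $T$, Theorem 3.1 therefore gives
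$$\mathrm{KL}(p\|q)\ge(eT)^{-1/6}\,\mathrm{KL}(p_T\|q_T)\ge T^{5/6-o(1)}.$$
Letting $T\to\infty$ finishes the proof. ∎
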